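# A Second-Order Limit Theorem for Projected Learning in Memory Neuron Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sastry, Santharam and Unnikrishnan showed that the learning algorithm of a Memory Neuron Network converges weakly to a projected ordinary differential equation (ODE) as the step size $\eta$ tends to zero. This paper determines the next term. We assume bounded stationary ergodic data with summable dependence, a small-gain condition on the output neurons, and a feasible set that is locally a polyhedral cone in analytic coordinates. On a finite horizon, the weights equal the ODE solution, plus an explicit term of order $\sqrt\eta$, plus a remainder of order $\eta^{1/2+1/(4q)}$ in probability. Here $q$ is the order of contact of the solution with the constraints. The normalized error converges to a reflected linear diffusion with finitely many jumps. No transversality, strict complementarity or restriction on corner angles is needed. The result also covers general projected recursions with analytic updates. In that class the exponent is optimal for every $q$, and the limit law can fail to exist if the mean field is only infinitely differentiable.**

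## I. Introduction

A Memory Neuron Network (MNN) is a feed-forward network in which each unit carries a trainable first-order filter. Sastry, Santharam and Unnikrishnan [1] train it online to identify an unknown plant, and they keep the filters stable by projecting the parameters onto a feasible set. Their Theorem 1, obtained by Kushner's method [2], says that the interpolated parameters converge weakly to the solution of a projected ODE as $\eta\to0$.

That theorem gives neither the size of the error nor its distribution. Both depend on the projection. A memory coefficient can hit its bound, stay there, leave it or graze it, and each of these changes the error accumulated so far.

Without constraints, the fluctuations about the ODE are Gaussian [3]. With constraints, Buche and Kushner [4] obtained a reflected diffusion near a limit point on the boundary; see also [5]. Along a whole trajectory, Singh, Borkar and Moulines [6] recently proved concentration bounds on compact polyhedra, in a two-time-scale setting with controlled Markov noise. They do not identify a fluctuation law. For recurrent networks, [7] and [8] prove convergence of online training, but do not study fluctuations under projection.

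Fluctuation limits with jumps are familiar in queueing theory, where they come from directional derivatives of the reflection map [9], [10]. Those results use an order structure that general corners lack. Lipshutz and Ramanan [11] replace it by a boundary jitter property suited to diffusions, which excludes paths that slide along an edge. Brokate and Christof [12] showed that the difficulty is real: normal reflection in a polyhedron is directionally differentiable at all continuous inputs of bounded variation if and only if the polyhedron has no obtuse angle.

We show that this obstruction does not affect the MNN algorithm. Under the assumptions of Section II-C, we expand the weights along the entire trajectory, for curved boundaries and corners of any angle, with a remainder $O_P(\eta^{1/2+1/(4q)})$. A functional limit theorem follows. We then prove a matching lower bound within the class of projected recursions with analytic updates. For boxes, the limit law alone could also be approached through [9], [10]. To our knowledge the general limit theorem, the rate and its optimality are new.

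Section II describes the network and the assumptions. Section III constructs the limit and states the main theorem. Section IV gives an example and the lower bound. Sections V and VI discuss the scope of the results and conclude. All proofs are in the Appendix.

## II. Memory Neuron Networks

### A. Dynamics of the Network

Let $u(k)$ and $y_p(k)$ be the input and output of the plant. Write $o^\ell(k)$ for the outputs of the network neurons in layer $\ell$, with $o^1(k)=(u(k),y_p(k-1))$. Below the output layer, the memory neurons obey

$$v_j^\ell(k)=\alpha_j^\ell o_j^\ell(k-1)+(1-\alpha_j^\ell)v_j^\ell(k-1).\tag{1}$$

The net input to layer $\ell+1$ is affine in $(o^\ell(k),v^\ell(k))$, and hidden neurons apply a logistic function to it. An output neuron with net input $x_i(k)$ also has a chain of memory neurons:

$$o_i(k)=g_2\Big(x_i(k)+\sum_{j\ge1}\beta_{ij}v_{ij}(k)\Big),\qquad v_{ij}(k)=\alpha_{ij}v_{i,j-1}(k-1)+(1-\alpha_{ij})v_{ij}(k-1).\tag{2}$$

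Here $v_{i0}=o_i$ and $g_2(x)=c_2\tanh(k_2x/2)$.

### B. Learning Algorithm

Let $Z(k)\in\mathbb R^d$ collect the parameters and $\psi(k)$ the outputs of all neurons. Put $\xi(k)=(u(k),y_p(k-1),y_p(k))$. The network and its training take the form

$$\begin{aligned}\psi(k)&=\Phi(Z(k),\psi(k-1),\xi(k)),\\ Z(k+1)&=\pi_L(Z(k)+\eta H(k)),\qquad H(k)=G(Z(k),\psi(k-1),\xi(k)).\end{aligned}\tag{3}$$

The map $\pi_L$ selects a nearest point of the closed feasible set $L$. In [1], $G$ back-propagates the squared error through one time step, and the ratio of the two step sizes used there can be absorbed into $G$. We use only that $G$ is real analytic. The initial values are fixed, with $Z(0)\in L$. Set $Z^\eta(t)=Z(\lfloor t/\eta\rfloor)$.

### C. Assumptions

**(A1)** The sequence $\xi(k)$, $k\in\mathbb Z$, is bounded, stationary and ergodic.

**(A2)** On $L$, every coefficient $\alpha$ lies in $[\alpha_0,1]$ for some $\alpha_0>0$. Also $\beta_{ij}\ge0$, and $(c_2k_2/2)\sum_j\beta_{ij}<1$ for each $i$.

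**(A3)** Near each $z_0\in L$ we have $L=\{z:h(z)\in P\}$. Here $P\subset\mathbb R^n$ is a polyhedral cone, $h$ is analytic, $h(z_0)=0$, and $Dh(z_0)$ is onto. We call $(h,P)$ a chart at $z_0$.

**(A4)** Let $\mathcal F_k=\sigma(\xi(j):j\le k)$. There are summable numbers $\omega_k$ such that, for all $k\ge1$, $j\ge0$ and every $f$ that is 1-Lipschitz in the maximum norm,

$$\big|E[f(\xi(k),\dots,\xi(k+j))\mid\mathcal F_0]-Ef\big|\le\omega_k\quad\text{a.s.}\tag{4}$$

The proof in [1] uses independent inputs, stability and controllability to obtain bounded stationary signals. We assume these properties directly in (A1), and the inputs may be dependent.

Some condition like (A2) is needed for the averaged field to be well defined. If the gain in (A2) exceeds one and $x_i\equiv0$, then (2) has three equilibria, so the invariant distribution is not unique. The identification experiments of [1] satisfy (A2).

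Condition (A3) holds for every polyhedron. It also holds for every set $\{g_i\le0\}$ with finitely many analytic $g_i$ whose active gradients are independent. Neither convexity nor compactness is required.

Condition (A4) holds when the data are a bounded function of a uniformly ergodic Markov chain. It also holds for bounded i.i.d. inputs to a Lipschitz plant with exponentially fading memory.

## III. Analysis of the Identification Algorithm

### A. The Averaged Equation

We first replace $H(k)$ by the update that the network would produce if its weights had always been frozen.

**Lemma 1.** *Assume (A1) and (A2), and let $L_0\subset L$ be compact. There is a stationary ergodic sequence of $\mathcal F_k$-measurable functions $G_k(z)$, holomorphic and uniformly bounded on a complex neighborhood of $L_0$, and a number $\vartheta<1$, such that*

$$|H(k)-G_k(Z(k))|\le C(\eta+\vartheta^k)\tag{5}$$

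*as long as the iterates stay in $L_0$.*

The mean field of [1] is $\bar G=EG_0$. For a cone $K$ with dual cone $K^*$, let

$$\Gamma(K)=\{(s,l):s\in K,\ l\in K^*,\ s\cdot l=0\}.$$

In a chart, the projected ODE reads

$$\dot z=\bar G(z)+Dh(z)^{\mathsf T}\lambda,\qquad (h(z),\lambda)\in\Gamma(P).\tag{6}$$

Fix an absolutely continuous solution $z$ on $[0,T]$ with $z(0)=Z(0)$. Let $L_0$ be the part of $L$ within distance one of its path. Define the accumulated noise and, under (A4), its long-run covariance:

$$w^\eta(t)=\int_0^t\big[G_{\lfloor r/\eta\rfloor}(z(r))-\bar G(z(r))\big]dr,\qquad \Sigma(z)=\sum_{k\in\mathbb Z}\operatorname{Cov}(G_0(z),G_k(z)).\tag{7}$$

### B. The Fluctuation Map

Fix a time $t_0$, a chart at $z(t_0)$, and one side of $t_0$. Put

$$\tau=|t-t_0|,\quad s(t)=h(z(t)),\quad N(t)=Dh(z(t)),\quad N_0=N(t_0),\quad R=N_0N_0^{\mathsf T}.$$

**Lemma 2.** *Under (A1)–(A3), $z$ and $\lambda$ agree with analytic functions on a closed one-sided neighborhood of $t_0$. Write*

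$$c(\tau):=(s(t),\tau\lambda(t))=\sum_{p\ge1}(s_p,\lambda_p)\tau^p,\tag{8}$$

$$K_0=P,\qquad K_p=(K_{p-1}\cap\lambda_p^\perp)+\mathbb Rs_p.\tag{9}$$

*Then $(s_p,\lambda_p)\in\Gamma(K_{p-1})$. The cones $K_p$ are constant from some least index $m\ge1$ onward.*

When $P$ is an orthant, $m$ is the largest order of vanishing among the components of $c$ that are not identically zero, or one if there are none.

An error of size $\varepsilon$ interacts with the $p$th term of (8) when $\tau^p$ is comparable to $\varepsilon$. In the variable $\theta=\operatorname{sgn}(t-t_0)\tau^p/\varepsilon$, this interaction is described by

$$x'(\theta)=R\,(l-\lambda_p/p),\qquad (x+|\theta|s_p,\ l)\in\Gamma(K_{p-1}).\tag{10}$$

**Lemma 3.** *There is a constant $\kappa_0$ with the following properties.*

1. *On the left of $t_0$, let $x\in K_p$. Then (10) has a unique solution on $(-\infty,0]$ that equals $x$ for $\theta\le-\kappa_0|x|$. Its value at zero, denoted $J_p^-x$, lies in $K_{p-1}$.*
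2. *On the right of $t_0$, let $x\in K_{p-1}$. The solution starting from $x$ at zero is constant for $\theta\ge\kappa_0|x|$. Its final value, denoted $J_p^+x$, lies in $K_p$.*

*The solutions have uniformly bounded derivatives and are bounded by $C|x|$. The maps $J_p^\pm$ are Lipschitz and positively homogeneous.*

Put $J^-=J_1^-\circ\cdots\circ J_m^-$ and $J^+=J_m^+\circ\cdots\circ J_1^+$, each formed with the data of its own side.

By compactness, we can divide $[0,T]$ into finitely many short one-sided neighborhoods $I$ of this kind, where the required shortness is specified in the Appendix. We call their base points $t_0$ *centers*. The other endpoints are chosen inside the overlap of two such neighborhoods. The *contact order* $q$ is the largest of the indices $m$ that occur.

For a continuous $w$ with $w(0)=0$, we define $U=\mathcal Dw$ interval by interval, starting from $U(0)=0$. Away from the center of $I$, it solves the reflected linear equation

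$$dU=BU\,dt+dw+N^{\mathsf T}dy,\qquad (NU,dy)\in\Gamma(K_m),\tag{11}$$

where

$$B(t)=D\bar G(z(t))+\sum_i\lambda_i(t)\nabla^2h_i(z(t)).$$

At a center, $U$ passes from $U(t_0-)$ to $U(t_0)$ by $J^-$, and then to $U(t_0+)$ by $J^+$, according to the rule

$$u\longmapsto u+N_0^{\mathsf T}R^{-1}\big(J^\pm(N_0u)-N_0u\big).\tag{12}$$

Appendix E solves (11) for Lipschitz $w$ and extends the solution by continuity. The resulting map $\mathcal D$ is positively homogeneous and Lipschitz in the supremum norm $\|\cdot\|$.

### C. The Main Theorem

**Theorem 1.** *Assume (A1)–(A3), and let $z$ solve (6) on $[0,T]$.*

*(a) There are constants $c,C>0$ such that, whenever $\eta+\|w^\eta\|\le c$,*

$$\|Z^\eta-z\|\le C(\eta+\|w^\eta\|).\tag{13}$$

*In particular, $Z^\eta\to z$ uniformly on $[0,T]$, almost surely.*

*(b) If (A4) also holds, then*

$$Z^\eta=z+\mathcal Dw^\eta+O_P\big(\eta^{\frac12+\frac1{4q}}\big).\tag{14}$$

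*This holds at every fixed $t\in[0,T]$, including the jump times, and in the norm of $L^2[0,T]$.*

*(c) Under the same conditions, $(Z^\eta-z)/\sqrt\eta$ converges in law to $\mathcal DW$, both in finite-dimensional distributions and in $L^2[0,T]$. Here $W$ is a centered continuous Gaussian process with independent increments and covariance $\int_0^t\Sigma(z(r))\,dr$.*

*Proof:* See Appendix F.

Part (a) gives the conclusion of [1, Theorem 1] almost surely and with a pathwise bound. It adapts the reflection-map argument used for polyhedra in [6]. The main content is in (b) and (c). They show that the error has order $\sqrt\eta$, and this order is attained whenever $z(0)$ is interior and $\Sigma(z(0))\ne0$. Since $\mathcal D$ is nonlinear, the limit is in general not Gaussian.

The network enters the proof only through Lemma 1 and the data estimate (16) below. The theorem therefore holds for any projected recursion with those properties. An example is

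$$Z(k+1)=\pi_L\big(Z(k)+\eta[\bar G(Z(k))+\xi(k)]\big),\tag{15}$$

with analytic $\bar G$ and bounded, centered, i.i.d. $\xi(k)$.

## IV. Example and Optimality

*Example 4.1:* Suppose, as in [1], that the memory coefficients are confined to intervals. Then $R$ is the identity and the jump maps act coordinatewise. Measure the error of a coefficient in the inward direction. When the ODE solution reaches a bound, the error is replaced by its positive part. What happens next depends on the solution:

- If it stays on the bound with a positive multiplier, the error is reset to zero.
- If it stays with zero multiplier, the error is reflected at zero.
- If it leaves at once, the clipped error evolves freely.

Transversal hits have $m=1$, while nondegenerate releases and grazings have $m=2$. If only these occur, the remainder in (14) is $O_P(\eta^{5/8})$.

The next result shows that Theorem 1 cannot be improved within the class (15).

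**Theorem 2.** *Let $L\subset\mathbb R^3$ be a wedge with dihedral angle $120^\circ$, and let $T=1$. There is a bounded, centered, i.i.d. noise for which the following hold for (15).*

*(a) For each $q\ge1$ there are a polynomial $\bar G$, an initial point with contact order $q$, and $c>0$ such that*

$$\liminf_{\eta\to0}P\Big(|Z^\eta(1)-z(1)-\mathcal Dw^\eta(1)|\ge c\,\eta^{\frac12+\frac1{4q}}\Big)>0.$$

*(b) There are a $C^\infty$ field $\bar G$ and an initial point for which $(Z^\eta(1)-z(1))/\sqrt\eta$ has no limit in law.*

*Proof:* See Appendix G.

Part (b) is a stochastic version, for smooth fields, of the obstruction found in [12].

## V. Discussion

The exponent in (14) has a simple source. A contact of order $q$ acts on an error of size $\sqrt\eta$ during a time of order $\eta^{1/(2q)}$. The normalized noise moves by $\eta^{1/(4q)}$ in that time. At an obtuse corner one constraint can release another midway through the contact, so this movement remains in the final error. We do not claim that the exponent is optimal for boxes, or for the MNN update in particular.

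The results concern a fixed horizon. They do not cover sets, such as spectral-norm balls, that violate (A3). They also describe the algorithm as implemented: because back propagation is truncated, $\bar G$ need not be a gradient, and we make no claim that the prediction error is minimized. The question in [1] of which inputs are rich enough for identification is not addressed.

## VI. Conclusion

Under (A1)–(A4), the ODE limit of the MNN algorithm extends to an expansion with an explicit term of order $\sqrt\eta$ and a polynomially smaller remainder. The normalized error converges to a reflected linear diffusion with finitely many jumps. For general projected recursions, the remainder exponent is optimal and analyticity cannot be replaced by infinite differentiability.

## Appendix

### A. Facts About Polyhedral Cones

Let $K$ be a polyhedral cone and $R$ a symmetric positive definite matrix. The set $\Gamma(K)$ is closed and invariant under separate positive scalings of its two components. Any two of its elements satisfy $(s-s')\cdot(l-l')\le0$, which we call monotonicity.

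**(T1)** (Dupuis and Ishii [13].) Let $f$ be right-continuous and of bounded variation on $[a,b]$, with $f(a)\in K$. There is a unique right-continuous $Y$ of bounded variation, with $Y(a)=0$, such that $X=f+RY$ stays in $K$ and $(X,dY/|dY|)\in\Gamma(K)$ for $|dY|$-almost every time. We abbreviate these conditions as $(X,dY)\in\Gamma(K)$. The map $f\mapsto(X,Y)$ is Lipschitz in the supremum norm, with a constant depending only on $K$ and $R$.

Multiplication by $R^{-1/2}$ reduces this to normal reflection. If the cone has empty interior, one first splits off its orthogonal complement. Comparison with a constant input gives $\operatorname{Lip}Y\le C\operatorname{Lip}f$.

**(T2)** (Reduction lemma [14, Lemma 2E.4].) Let $(s,l)\in\Gamma(K)$, and let $K'=(K\cap l^\perp)+\mathbb Rs$ be the critical cone. For all sufficiently small $\zeta$, we have $(s,l)+\zeta\in\Gamma(K)$ if and only if $\zeta\in\Gamma(K')$.

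**(T3)** Suppose $X$ is absolutely continuous, $X'=b+Rl$ and $(X,l)\in\Gamma(K)$, where $b$ and $R$ may vary with time. Then, almost everywhere, $X'\cdot l=0$ and $X'$ is the $R^{-1}$-orthogonal projection of $b$ onto the span of a face of $K$.

Indeed, on the set of times when $X$ is in the relative interior of a given face, $X'$ lies in its span almost everywhere, and $l$ is orthogonal to that span. Applied to $h(z)$, (T3) shows that $\lambda$ in (6) is bounded and that $z$ is Lipschitz.

### B. Proof of Lemma 1, and the Noise

The state $\psi$ stays in a fixed cube. The Jacobian $\partial_\psi\Phi$ is block triangular by layers. Along each chain consisting of a network neuron and its memory neurons, choose weights $a_0<a_1<\dots\le1$, with $a_0$ larger than the maximal gain in (A2) over $L_0$. Use the maximum norm with each coordinate divided by its weight.

In a diagonal block, a memory row has norm at most $1-\alpha_0(1-a_{j-1}/a_j)$. An output row has norm at most the gain divided by $a_0$, and the remaining rows vanish. The off-diagonal blocks are bounded on $L_0$. Multiplying the weights of successive layers by a large factor therefore gives $\|\partial_\psi\Phi\|\le\vartheta<1$.

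With a slightly larger $\vartheta$, this bound persists on a small convex complex neighborhood of the cube, for complex $z$ near $L_0$. If $z$ is near enough, $\Phi$ maps that neighborhood into itself. Iteration from time $-\infty$ then converges uniformly to a bounded holomorphic state $\psi_k(z)$. Put $G_k(z)=G(z,\psi_{k-1}(z),\xi(k))$. For two data sequences, contraction gives

$$|G_k(z;\xi)-G_k(z;\xi')|\le C\sum_{j\ge0}\vartheta^j|\xi(k-j)-\xi'(k-j)|.\tag{16}$$

Since $|Z(k)-Z(k-1)|\le C\eta$, the distances $d_k$ between $\psi(k)$ and $\psi_k(Z(k))$ satisfy $d_k\le\vartheta(d_{k-1}+C\eta)$. This proves (5). ∎

Approximating $z(\cdot)$ by step functions and applying the ergodic theorem gives $\|w^\eta\|\to0$ almost surely.

Now assume (A4), and put $W^\eta=w^\eta/\sqrt\eta$. Replace the data before time $k/2$ by a constant. Then (4) and (16) give

$$|E[G_k(z)-\bar G(z)\mid\mathcal F_0]|\le C(\omega_{\lceil k/2\rceil}+\vartheta^{k/2}).$$

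By Cauchy's estimate, the same holds for the first two derivatives in $z$. Following Gordin's method [15], set

$$b_k=\sum_{j\ge1}E[G_{k+j}-\bar G\mid\mathcal F_k],\qquad M_k=G_k-\bar G+b_k-b_{k-1}.$$

These functions are bounded and Lipschitz in $z$. The $M_k(z)$ are stationary ergodic martingale differences with covariance $\Sigma(z)$. Summation by parts yields

$$W^\eta(t)=\sqrt\eta\sum_{k<t/\eta}M_k(z(k\eta))+O(\sqrt\eta).$$

The ergodic theorem identifies the limiting quadratic variation. The martingale functional central limit theorem [15] then gives $W^\eta\Rightarrow W$ in $C[0,T]$.

For $|t-t'|\ge\eta$, Azuma's inequality gives $E|W^\eta(t)-W^\eta(t')|^j\le C_j|t-t'|^{j/2}$ for every $j$. For shorter increments, this follows from $\operatorname{Lip}W^\eta\le C/\sqrt\eta$. Kolmogorov's criterion now gives, for every interval $A$,

$$\|W^\eta\|_{C^{2/5}}=O_P(1),\qquad E\operatorname{osc}(W^\eta;A)\le C|A|^{1/2}.\tag{17}$$

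Let $w_1^\eta$ be defined as in (7) with $DG_k$ and $D\bar G$ in place of $G_k$ and $\bar G$. The same argument gives $\|w_1^\eta\|=O_P(\sqrt\eta)$.

### C. Proof of Lemma 2

Take $t_0=0$. We prove one-sided analyticity for Lipschitz solutions of the more general system

$$\dot z=f(z)+E(z)\lambda,\qquad(h(z),\lambda)\in\Gamma(P),\qquad h(z(0))=0.$$

Here $f,E,h$ are analytic, and $S=Dh\,E$ is symmetric positive definite. We use induction on the dimension $n$ of $\lambda$. The case $n=0$ is an analytic ODE. Expansion and induction were used to exclude infinitely many switches in [16], for systems with a continuous right-hand side.

*Step 1: The leading term.* Put $\mu=-S^{-1}Dh\,f$. Then

$$\dot s=S(\lambda-\mu),\qquad \dot z=f+E\mu+ES^{-1}\dot s.$$

By (T3), $|\dot s|\le C|\mu(z)|$. Let $z_*$ be the analytic solution of $\dot z_*=(f+E\mu)(z_*)$ through $z(0)$. Then

$$|\dot z-\dot z_*|\le C\big(|z-z_*|+|\mu(z_*)|\big).$$

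If $\mu(z_*)\equiv0$, Gronwall's inequality gives $z=z_*$. Otherwise $\mu(z_*)$ vanishes to some finite order $j\ge0$. In that case $z-z_*=O(\tau^{j+1})$ and $\dot z-\dot z_*=O(\tau^j)$. Consequently $\hat\mu=\mu(z)/\tau^j$ is Lipschitz, and $\hat\mu(0)\ne0$.

Change time to $\theta=\int_0^t|r|^jdr$. Put $l=\lambda/\tau^j$, $Q=S^{-1}$ and $v=ds/d\theta$. Then

$$l=Qv+\hat\mu,\qquad(s,l)\in\Gamma(P).$$

The function $v$ is bounded, and $Q,\hat\mu$ are absolutely continuous in $\theta$.

*Step 2: The velocity has a limit.* Limits of $v$ and $l$ are taken outside a null set. Write $|\cdot|_0$ for the $Q(0)$-norm. For $\varrho>0$, let $A_\varrho(\theta)=(s(\theta+\varrho)-s(\theta))/\varrho$. Monotonicity at the times $\theta$ and $\theta+\varrho$ gives

$$\frac d{d\theta}|A_\varrho|_{Q(\theta)}\le C\Big(\frac{|Q(\theta+\varrho)-Q(\theta)|+|\hat\mu(\theta+\varrho)-\hat\mu(\theta)|}{\varrho}+|Q'(\theta)|\Big).$$

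Integrating, we obtain for $\theta_1<\theta_2$

$$|A_\varrho(\theta_2)|_0\le|A_\varrho(\theta_1)|_0+o(1).\tag{18}$$

Here $o(1)$ tends to zero, uniformly in $\varrho$, as the one-sided neighborhood containing all these times shrinks.

Letting $\varrho\to0$ shows that $|v|_0$ has a limit $\bar v$. By (T3), $v$ therefore approaches a finite set $\mathcal V$ of vectors of norm $\bar v$. Hence $A_\varrho$ is within $o(1)$ of the convex hull of $\mathcal V$.

Take points of differentiability $\theta_1<\theta_2<\theta_3$ near zero, and take $\varrho$ small. Comparison with $\theta_3$ in (18) gives $|A_\varrho|_0\ge\bar v-o(1)$ throughout $[\theta_1,\theta_2]$. By strict convexity of the norm, $A_\varrho$ is within $o(1)$ of $\mathcal V$ on that interval. Being continuous, it stays near a single element. Letting $\varrho\to0$ shows that $v$ has a limit $v_0$.

*Step 3: Lowering the dimension.* The pair $(s/|\theta|,l)$ tends to $(a,l_0)\in\Gamma(P)$, where $a=\pm v_0$ and $l_0=Q(0)v_0+\hat\mu(0)$. These vectors are not both zero. By (T2), $\lambda\perp a$ and $s\perp l_0$ near zero.

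If $a\ne0$, project $h$ and $P$ onto $a^\perp$ and restrict $E$ to $a^\perp$. This gives a system of the same type in dimension $n-1$.

If $l_0\ne0$, solve $l_0\cdot\dot s=0$ for the component of $\lambda$ along $l_0$ and substitute it. This gives a system on $l_0^\perp$ with cone $P\cap l_0^\perp$. Its matrix is a Schur complement of $S$, and so is symmetric positive definite.

In either case, $z$ is analytic by induction. So is $\lambda=S^{-1}\dot s+\mu$.

*Step 4: The cones.* Let $c^{[p]}$ be the sum of the first $p$ terms of (8). We claim that, for some $\gamma=\gamma_p>0$,

$$c^{[p]}(\tau)+\zeta\in\Gamma(P)\iff\zeta\in\Gamma(K_p)\qquad(0<\tau\le\gamma,\ |\zeta|\le\gamma\tau^p).\tag{19}$$

For $p=0$ this holds without any restriction. Assume it for $p-1$. Taking $\zeta=c-c^{[p-1]}$, dividing by $\tau^p$ and letting $\tau\to0$ gives $(s_p,\lambda_p)\in\Gamma(K_{p-1})$. Then (T2), applied to $(s_p,\lambda_p)+\zeta/\tau^p$, gives (19) for $p$.

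The lineality space of $K_p$ increases with $p$ and contains $s_p$. The span of $K_p$ decreases and is orthogonal to $\lambda_p$. Both stabilize, and then so does $K_p$. For $p>m$, translation by $(s_p,\lambda_p)$ preserves $\Gamma(K_m)$. After decreasing $\gamma$, we therefore also have

$$c(\tau)+\zeta\in\Gamma(P)\iff\zeta\in\Gamma(K_m)\qquad(0<\tau\le\gamma,\ |\zeta|\le\gamma\tau^m).\tag{20}$$

This proves the lemma. ∎

We take each interval $I$ shorter than a $\gamma$ for which (20), and (19) for $p\le m$, all hold. By (20) and (T2), $K_m$ is the critical cone at $(s(t),\lambda(t))$ for $t\ne t_0$. Thus $\{u:N(t)u\in K_m\}$ is the tangent cone of $L$ at $z(t)$, intersected with $(\dot z-\bar G(z))^\perp$. This description does not involve the chart, so the constraints in (11) agree at the endpoints that are not centers.

### D. Proof of Lemma 3

Put $\nu=\lambda_p/p$ and $X=x+|\theta|s_p$. On either side, (10) is the problem (T1) for $X$ with constant drift. By (T3), $x'$ takes finitely many values. By monotonicity, the flow is nonexpansive in the $R^{-1}$-norm. Zero is a solution, and scaling $(\theta,x)$ preserves the equation. These facts give the asserted bounds, the Lipschitz property and homogeneity.

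On the left, (T2) shows that a constant $x\in K_p$ solves (10), with $l=\nu$, when $|\theta|\ge\kappa_0|x|$. We continue it to zero by (T1).

On the right, $X'\cdot l=0$ and $s_p\cdot\nu=0$ give

$$x'\cdot R^{-1}x'=(X'-s_p)\cdot(l-\nu)=-(\nu+R^{-1}s_p)\cdot x'.$$

Hence $\int_0^\infty|x'|^2\le C|x(0)|$. Since $x'$ takes finitely many values, for $x(0)\ne0$ there is $\theta_0\le\kappa_0|x(0)|$ at which $x'=0$ and $(X(\theta_0),\nu)\in\Gamma(K_{p-1})$. The constant $x(\theta_0)$ solves (10) from then on, so by uniqueness it is the solution. It lies in $(K_{p-1}\cap\nu^\perp)+\mathbb Rs_p=K_p$. ∎

### E. A Stability Estimate

Work on $I=[a,b]$. Fix $\varepsilon>0$ and put $\Lambda(t)=\int_a^t\lambda$. Call a triple $(U,X,y)$ of right-continuous functions of bounded variation *admissible* if

$$y(a)=0,\qquad (X,dY)\in\Gamma(P),\quad\text{where }Y=\Lambda/\varepsilon+y.$$

Its *residuals* are

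$$\varphi(t)=U(t)-\int_a^tBU\,dr-\int_{(a,t]}N^{\mathsf T}dy,\qquad e=X-s/\varepsilon-NU.$$

If $I$ is short enough, the differences between two admissible triples satisfy

$$\|\Delta U\|+\|\Delta y\|\le C\big(\|\Delta\varphi\|+\|\Delta e\|\big).\tag{21}$$

The constant is independent of $\varepsilon$, and the same bound holds on subintervals.

To prove this, integrate by parts:

$$\int N^{\mathsf T}d\Delta y=N_0^{\mathsf T}\Delta y+O(|I|\,\|\Delta y\|).$$

It follows that $\|\Delta U\|\le C(\|\Delta\varphi\|+\|\Delta y\|)$, and that

$$\|\Delta(X-RY)\|\le C\big(\|\Delta\varphi\|+\|\Delta e\|+|I|\,\|\Delta y\|\big).$$

By (T1), the right side also bounds $\|\Delta y\|$, up to a constant. Absorbing its last term proves (21).

The same proof applies with $K_m$ in place of $P$ and with $s=\Lambda=0$. This is the setting of (11).

For Lipschitz $w$, we solve (11) by iteration. Given $y$, solve the linear equation for $U$, and apply (T1) to the input $NU-Ry$ to obtain a new $y$. The estimate above makes this a contraction in the supremum norm. The new Lipschitz constant is at most $C(\operatorname{Lip}w+\|w\|+|U(a)|+|I|\operatorname{Lip}y)$. For short $I$ there is therefore a unique solution, and

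$$\operatorname{Lip}y\le C(\operatorname{Lip}w+\|w\|+|U(a)|).\tag{22}$$

By (21) and Lemma 3, $\mathcal D$ is Lipschitz in the supremum norm, so it extends to continuous $w$. Comparison with a constant triple gives, on any subinterval $A$ and leaving out the jump at the center,

$$\operatorname{osc}(U;A)\le C\big(\operatorname{osc}(w;A)+|A|\,\|U\|\big).\tag{23}$$

### F. Proof of Theorem 1

*Step 1: The iterates form an admissible triple.* Suppose the iterates are close to $z$ on $I$. The first-order condition for the projection is

$$Z(k+1)=Z(k)+\eta H(k)+\eta Dh(Z(k+1))^{\mathsf T}l_k,\qquad(h(Z(k+1)),l_k)\in\Gamma(P),$$

with $|l_k|\le C|H(k)|\le C$. Put

$$U=\frac{Z^\eta-z}{\varepsilon},\qquad X=\frac{h(Z^\eta)}{\varepsilon},\qquad y(t)=\frac1\varepsilon\Big(\eta\sum_{a<(k+1)\eta\le t}l_k-\Lambda(t)\Big).$$

This triple is admissible. Subtract (6), use (5), and expand $G_k$, $h$ and $Dh$ about $z$. We obtain $\|e\|\le C\varepsilon\|U\|^2$ and

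$$\varphi(t)=U(a)+\frac{w^\eta(t)-w^\eta(a)}\varepsilon+\int_a^t(B^\eta-B)U\,dr+O\Big(\frac\eta\varepsilon+\varepsilon\|U\|^2\Big),\tag{24}$$

where

$$B^\eta(r)=DG_{\lfloor r/\eta\rfloor}(z(r))+\sum_i(l_{\lfloor r/\eta\rfloor})_i\nabla^2h_i(z(r)).$$

The matrix $B^\eta$ is bounded by a deterministic constant. We take $I$ so short that $|I|\,\|B^\eta-B\|$, multiplied by the constant in (21), is at most $1/4$.

*Step 2: Part (a).* Take $\varepsilon=1$, and stop when $|U|$ first exceeds a small constant. Compare with the admissible triple $(0,s,0)$, whose residuals vanish. In (21), the integral and quadratic terms of (24) can be absorbed, leaving

$$\|U\|+\|y\|\le C(|U(a)|+\eta+\|w^\eta\|).\tag{25}$$

Each step has size $O(\eta)$, so stopping cannot occur if the right side is small. Induction over the intervals proves (13). Almost sure convergence follows from Appendix B.

*Step 3: A likely event.* Now set $\varepsilon=\sqrt\eta$ and $\delta=\varepsilon^{1/q}\ge\varepsilon$. Divide each $I$ into cells of length $\delta$, the last possibly shorter. By Appendix B, the following hold with probability as close to one as we wish, for a large constant $M$:

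$$\|W^\eta\|_{C^{2/5}}\le M,\qquad\|w_1^\eta\|\le M\varepsilon,\qquad\sum_{\text{cells }A}\operatorname{osc}(W^\eta;A)\le M\delta^{-1/2}.\tag{26}$$

From here on, constants may depend on $M$. Choose $\kappa\ge1$ large in terms of $M$. By (17), after discarding a further event of small probability, $W^\eta$ oscillates by at most $C\sqrt\delta$ within distance $\kappa\delta$ of each center.

By (25), the rescaled $U$ and $y$ are bounded. Since $\int_a^t(l_{\lfloor r/\eta\rfloor}-\lambda)\,dr=\varepsilon y(t)+O(\eta)$, integration by parts gives

$$\sup_{t\in I}\Big|\int_a^t(B^\eta-B)\,dr\Big|\le C\varepsilon.\tag{27}$$

Let $\tilde w$ interpolate $W^\eta$ linearly with mesh of order $\delta^{3/2}$. Then

$$\|\tilde w-W^\eta\|\le C\delta^{3/5},\qquad\operatorname{Lip}\tilde w\le C\delta^{-9/10}.$$

Put $U^\circ=\mathcal D\tilde w$, and let $y^\circ$ be its multiplier in (11).

*Step 4: A comparison triple.* Fix $I$, with index $m\le q$. Set $\tau_0=0$ and $\tau_p=(\kappa\varepsilon)^{1/p}$ for $1\le p\le m$. We call $\{\tau\le\tau_m\}$ the window. Its length is at most $\kappa\delta$. We construct an admissible triple $(\tilde U,\tilde X,\tilde y)$ with $\tilde y$ continuous and $\tilde y(a)=0$. Write $\tilde Y=\Lambda/\varepsilon+\tilde y$.

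Outside the window, take $\tilde U=U^\circ$, $\tilde X=s/\varepsilon+NU^\circ$ and $\dot{\tilde y}=\dot y^\circ$. Then

$$(\varepsilon\tilde X,\varepsilon\tau\dot{\tilde Y})=c(\tau)+\zeta,\qquad\zeta=(\varepsilon NU^\circ,\varepsilon\tau\dot y^\circ)\in\Gamma(K_m).$$

In this region $\tau^m\ge\kappa\varepsilon$ and $\tau^{m-1}\ge\varepsilon/\delta$. By (22), $|\dot y^\circ|=o(1/\delta)$. Hence $|\zeta|\le\gamma\tau^m$ for large $\kappa$ and small $\eta$, and (20) gives admissibility.

Inside the window, let $u=U^\circ(t_0-)$ for a left interval and $u=U^\circ(t_0)$ for a right interval. Let $x_p$ be the successive solutions of (10) that define $J^\pm(N_0u)$, and let $l$ denote the corresponding multiplier. Write $c^{[p]}=(s^{[p]},\tau\lambda^{[p]})$. For $\tau$ between $\tau_{p-1}$ and $\tau_p$, put $\tilde x(t)=x_p(\operatorname{sgn}(t-t_0)\tau^p/\varepsilon)$ and

$$\tilde U=u+N_0^{\mathsf T}R^{-1}(\tilde x-N_0u),\qquad\tilde X=\frac{s^{[p]}}\varepsilon+\tilde x,\qquad\dot{\tilde y}=R^{-1}\dot{\tilde x}+\frac{\lambda^{[p]}-\lambda}\varepsilon.$$

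We take right-continuous versions at the junctions. By (10),

$$(\varepsilon\tilde X,\varepsilon\tau\dot{\tilde Y})=c^{[p-1]}(\tau)+\zeta,\qquad\zeta=(\tau^ps_p+\varepsilon\tilde x,\ p\tau^pl)\in\Gamma(K_{p-1}).$$

For $p\ge2$ we have $\tau^{p-1}\ge\kappa\varepsilon$. Thus $|\zeta|\le C\tau^p+\varepsilon|\tilde x|\le\gamma\tau^{p-1}$ for large $\kappa$ and small $\eta$. For $p=1$ no size condition is needed. Admissibility follows from (19).

We now estimate the residuals. On the $p$th piece, $|\theta|$ ranges from $\kappa\tau_{p-1}=O(\delta)$ to $\kappa$. By Lemma 3, $x_p$ is constant for $|\theta|\ge\kappa$ and has bounded derivative. So $\tilde x$ has bounded total variation and jumps by $O(\delta)$ between pieces.

The truncation errors $|s-s^{[p]}|/\varepsilon$ and $\int|\lambda-\lambda^{[p]}|\,dt/\varepsilon$ on that piece are $O(\tau_p^{p+1}/\varepsilon)=O(\delta)$. Also $N=N_0+O(\delta)$ in the window, and $N_0\tilde U=\tilde x$. Consequently $\tilde e=O(\delta)$, and $\tilde\varphi$ varies by $O(\delta)$ within the window.

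At the outer edge of the window, $\tilde U$ jumps by $O(\sqrt\delta)$, by (23). Outside it, $\tilde\varphi$ has the same increments as $\tilde w$. Altogether,

$$\tilde\varphi=U^\circ(a)+W^\eta-W^\eta(a)+O(\sqrt\delta),\qquad\tilde e=O(\delta).\tag{28}$$

Moreover, $\tilde U$ is bounded, and it equals $U^\circ$ at the center and outside the window.

*Step 5: Parts (b) and (c).* Replace $\tilde U$ on each cell by its value at the left endpoint, and sum by parts using (27). Since $B^\eta-B$ is bounded and $\varepsilon\le\delta$,

$$\sup_t\Big|\int_a^t(B^\eta-B)\tilde U\,dr\Big|\le C\delta\Big(\|\tilde U\|+\sum_{\text{cells }A}\operatorname{osc}(\tilde U;A)\Big)\le C\sqrt\delta.$$

For the last inequality, only $O(1)$ cells meet the window, and the others are controlled by (23), (26) and the bound on $\tilde w-W^\eta$.

Apply (21) to the true triple and the comparison triple, using (24) and (28). The term $\int(B^\eta-B)(U-\tilde U)$ is absorbed by the choice of $I$. We obtain

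$$\sup_I|U-\tilde U|\le C\big(|U(a)-U^\circ(a)|+\sqrt\delta\big).$$

For small $\eta$, $\tilde U=U^\circ$ at both ends of $I$, so this bound propagates through the finitely many intervals. Also $\|U^\circ-\mathcal DW^\eta\|\le C\sqrt\delta$.

Thus $|U-\mathcal DW^\eta|\le C\sqrt\delta$ at every center and outside the windows. Inside the windows, whose total length is $O(\delta)$, the difference is bounded. Since $\sqrt\delta=\eta^{1/(4q)}$ and $\mathcal D$ is homogeneous, both forms of (b) follow. Part (c) follows from (b), the convergence $W^\eta\Rightarrow W$, and the continuity of $\mathcal D$. ∎

### G. Proof of Theorem 2

Let $N$ be a $2\times2$ matrix with

$$R=NN^{\mathsf T}=\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix},\qquad L=\{(x,r)\in\mathbb R^2\times\mathbb R:Nx\ge0\}.$$

Given a smooth curve $\sigma$ that is nonnegative on $[0,1]$ and has $\sigma(1)=0$, take $\bar G(x,r)=(N^{-1}\sigma'(r),1)$. Then $z(t)=(N^{-1}\sigma(t),t)$ solves (6) with $\lambda=0$.

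Let the noise vanish in the last coordinate, and let $N$ times its planar part consist of two independent random signs. Put $\varepsilon=\sqrt\eta$, and let $V^\eta$ be $N$ times the planar part of $W^\eta$. It converges to a standard planar Brownian motion. The slack of the iterates, divided by $\varepsilon$, solves (T1) on the quadrant:

$$X=\sigma/\varepsilon+V^\eta+RY+O(\varepsilon).\tag{29}$$

In both constructions $\sigma>0$ on $[0,1)$. Hence, with probability tending to one, no reflection occurs before any fixed time less than one. By (T1), replacing $V^\eta$ in (29) by its value at a time tending to one changes $X$ and $Y$ by $o_P(1)$ near the end of the interval.

*(a)* Take $\sigma(t)=(1-t)^q(1,4)$, which has contact order $q$. Put $\rho=(1-t)^q/\varepsilon$, and first replace $V^\eta$ by a constant $x$ near $(-2,-9/2)$.

As $\rho$ decreases, the first constraint becomes active at $\rho=-x_1$. The second becomes active at $\rho_*=(x_1-2x_2)/7$, which is close to one. The first then releases, and $X_1=\rho_*-\rho$ for $\rho\le\rho_*$. The final first multiplier is

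$$F(x)=-x_1-\rho_*=(2x_2-8x_1)/7.$$

This calculation is also the solution of (10). Before time one, $\mathcal DW^\eta=W^\eta$. Therefore, when $V^\eta(1)$ is near $(-2,-9/2)$, the normalized remainder at time one is at least

$$c\,|Y_1(1)-F(V^\eta(1))|-O(\varepsilon).$$

Let $t_*$ be a grid time at which $\rho=1/2+o(1)$. Then $1-t_*$ has order $\delta=\varepsilon^{1/q}$, which is much larger than $\eta$. With probability bounded below, $V^\eta(t_*)$ lies in a small disc about $(-2,-9/2)$. On this event, apart from a set of vanishing probability, the preceding comparison gives $X_1\ge1/4$ on $[t_*,1]$. Hence $Y_1(1)=Y_1(t_*)$.

The variable $Y_1(t_*)$ depends only on the noise before $t_*$. The increment $F(V^\eta(1))-F(V^\eta(t_*))$ is independent of that noise. Divided by $\sqrt\delta$, it converges to a nondegenerate normal law. Conditionally on the past, therefore, $|Y_1(t_*)-F(V^\eta(1))|\ge\sqrt\delta$ with probability bounded below. Since $\sqrt\delta=\eta^{1/(4q)}\gg\varepsilon$, this proves (a).

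*(b)* For $0\le t<1$, put $r=1/(1-t)$ and

$$\sigma_1=e^{-r},\qquad\sigma_2=\exp\big(-r(1+\tfrac12\sin\log r)\big).$$

Set both to zero for $t\ge1$, and extend them smoothly to $t<0$. They are $C^\infty$ and decreasing on $[0,1]$.

Choose $r_j\to\infty$ with $\sin\log r_j=-1$, and take $\varepsilon_j=e^{-3r_j/4}$. At the corresponding times, $\sigma_1/\varepsilon_j\to0$ and $\sigma_2/\varepsilon_j\to\infty$. The first constraint is therefore enforced completely before the second acts, and pushing on the second does not reactivate it. With $x$ a standard normal vector and $a^-=\max(-a,0)$, the limit law of $X_1(1)$ is that of

$$x_1^++\tfrac12\big(x_2+\tfrac12x_1^-\big)^-.$$

If instead $\sin\log r_j=1$ and $\varepsilon_j=e^{-5r_j/4}$, the order is reversed, and the limit law is that of

$$\big(x_1+\tfrac12x_2^-\big)^+.$$

The first expression is at least the second everywhere. It is strictly larger on the open set $\{x_2<2x_1<0\}$. The two laws have different means, which proves (b). ∎
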